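# Anchored-Exp3: Baseline Safety in Delayed Adversarial Bandits from a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Cai and Vlatakis-Gkaragkounis (2026) study adversarial bandits with arbitrary delays and a baseline that gives every arm probability at least $\delta$. Their main theorem asserts regret $\widetilde O(\delta^{-1/2}(\sqrt T+\sqrt D))$ against the best arm and $O(1+\log D)$ against the baseline, where $D$ is the total delay. Its proof nests phased aggression inside a doubling scheme, on top of Banker-OMD.

We give a short, self-contained proof of a stronger guarantee. One closed-form rule, with no phases or restarts, has regret at most $18\sqrt{T/\delta+D}\,\ln T$ against the best arm and at most $1$ against the baseline. It needs neither $T$ nor $D$, and both bounds come from one telescoping sum. Some change of algorithm is necessary: we show that the original algorithm, as printed, does not attain its stated dependence on $\delta$.

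## 1 Introduction

A bandit learner finds better actions only by trying them, and every trial can cost something. When a trusted policy is already in use, one would like the trials to cost almost nothing relative to that policy. Delayed feedback makes this harder, because a bad trial may be repeated many times before its first outcome is seen.

Müller et al. [14] obtained constant regret against a full-support baseline $x^c$ under immediate feedback. Hu, Cai and Vlatakis-Gkaragkounis [8] posed the delayed problem, which has two requirements.

> **Goal 1 (Robustness).** The regret $\mathcal R_T$ against the best arm is near-minimax.
>
> **Goal 2 (Safety).** The regret $\mathcal R_T(x^c)$ against the baseline is nearly constant.

Their main theorem [8, Theorem 4.1] states that their algorithm, Prudent-Banker, achieves
$$
\mathcal R_T\le\widetilde O\big(\sqrt{C_1C_2}\,(\sqrt T+\sqrt D)\big),
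\qquad
\mathcal R_T(x^c)\le O(1+\log D)
\tag{1}
$$
for all losses and delays. Here $C_1,C_2$ are constants of a regularizer. With $A$ arms, $C_1C_2=(\ln A)/\delta$ for negative entropy and $C_1C_2=4(\sqrt A-1)/\delta$ for $1/2$-Tsallis entropy. We know of no other proof that (1) is achievable, and we ask:

> ***Can safety and robustness under delay be read off from one inequality?*** $\quad(\star)$

### 1.1 Why the Known Argument Is Long: Three Obstacles

**A) Deciding when to leave the baseline.** Phased aggression [6, 14] estimates the loss of the baseline and doubles the weight of a learner whenever a test finds the baseline poor. Phases that end in a restart and phases that do not need separate analyses.

**B) Testing on incomplete data.** Under delay, the test needs a slack that covers all missing estimates. A worst-case bound on these estimates gives a slack of order $\sqrt D/\delta$.

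**C) Not knowing the total delay.** The test also needs the regret bound of the underlying learner, Banker-OMD [11], and this bound depends on $D$. Guessing $D$ requires a second layer of restarts.

### 1.2 Our Contributions

All three obstacles come from the test, so we remove it. We give the baseline the fixed weight $1$, give each arm a small exponential weight, and normalize. The loss of the baseline is never estimated.

The main observation is that importance weighting and missing feedback both cost an amount *proportional to the total weight of the arms*. Raising the temperature of the exponential weights yields a negative term proportional to the same total, and this term pays both costs.

**Theorem 1.1 (Informal Main Result).** *Exponential weights anchored at the baseline achieves (1). Its baseline regret is at most $1$, and its delay term does not depend on $\delta$.*

**Scope.** We prove the guarantee (1), in the model of [8], for a different algorithm. We do not prove it for Prudent-Banker, and with the stated dependence on $\delta$ that is impossible. Proposition 4.2 gives an instance on which the slack in (B) causes linear regret while (1) promises $\widetilde O(T^{3/4})$.

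The algorithm combines known ingredients, which Section 3 credits. The whole proof of the upper bound is Appendix B, and it invokes no earlier regret bound.

## 2 Preliminaries & Problem Setup

**Basic Notation.** There are $A\ge2$ arms and $T\ge2$ rounds, and $\Delta_A$ is the simplex over $[A]=\{1,\dots,A\}$. As in [8], $\widetilde O$ suppresses factors polylogarithmic in $T$ and $A$.

**The Delayed Adversarial Bandit Protocol.** An oblivious adversary fixes losses $\ell_t\in[0,1]^A$ and integer delays $d_t\ge0$. In round $t$ the learner picks $x_t\in\Delta_A$ and draws $A_t\sim x_t$ using a fresh independent seed $U_t$. The feedback $(t,A_t,\ell_t(A_t))$ arrives at the end of round $t+d_t$. Delays are not announced in advance.

**Feedback Sets and Delay Counters.** Let
$$
P_t=\{s\le t:\ s+d_s\ge t\},\qquad
\mathfrak d_t=|P_t|-1,\qquad
\mathfrak D_t=\sum_{s\le t}\mathfrak d_s,\qquad
D=\sum_{t\le T}d_t .
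$$
The set $P_t$ consists of round $t$ and the $\mathfrak d_t$ earlier rounds whose feedback is still pending. The learner therefore knows $\mathfrak D_t$ when it chooses $x_t$. Round $s$ is pending in at most $d_s$ later rounds, so $\mathfrak D_T\le D$.

**Performance Metrics.** For $x\in\Delta_A$, set
$$
\mathcal R_T(x)=\mathbb E\sum_{t=1}^T\langle\ell_t,x_t-x\rangle,
\qquad
\mathcal R_T=\max_{x\in\Delta_A}\mathcal R_T(x).
$$

**Assumption 2.1 (Exploratory Baseline).** The learner is given $x^c\in\Delta_A$ with $\delta:=\min_a x^c(a)>0$. In particular, $A\le1/\delta$.

**Instantaneous Regrets.** The regret against arm $a$ in round $t$ and its importance-weighted estimate [1] are
$$
r_t(a)=\langle\ell_t,x_t\rangle-\ell_t(a),
\qquad
\hat r_t(a)=\ell_t(A_t)\Big(1-\frac{\mathbf 1\{A_t=a\}}{x_t(a)}\Big).
$$
We always have $\hat r_t(a)\le1$. Averaging over $A_t\sim x_t$ with $x_t$ held fixed gives
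$$
\mathbb E\,\hat r_t(a)=r_t(a)\ge-1,\qquad
\mathbb E\,|\hat r_t(a)|\le2,\qquad
\mathbb E\,\hat r_t(a)^2\le\frac1{x_t(a)} .
\tag{2}
$$
The last two bounds hold because $\mathbf 1\{A_t=a\}/x_t(a)$ is nonnegative, with mean $1$ and variance $1/x_t(a)-1$.

## 3 The Anchored-Exp3 Algorithm

> **Algorithm 1: Anchored-Exp3.** Input: the baseline $x^c$. In each round $t=1,2,\dots$:
>
> 1. Set the temperature $\lambda_t=6\sqrt{t/\delta+\mathfrak D_t}$.
> 2. From the feedback that has arrived, compute
> $$w_t(a)=\frac1{A\lambda_t^2}\exp\Big(\frac1{\lambda_t}\sum_{s:\,s+d_s<t}\hat r_s(a)\Big),\qquad W_t=\sum_a w_t(a).$$
> 3. Draw $A_t$ from $\displaystyle x_t=\frac{x^c+w_t}{1+W_t}$.

**1. The Anchor (Safety).** Freezing the weight of a benchmark is the idea behind D-Prod [6] and $(\mathcal A,\mathcal B)$-Prod [18] under full information. Here the frozen weight also supplies the exploration.

**2. The Weights (Robustness).** Each $w_t(a)$ is a bet on $r_t(a)$, as in the coin-betting approach to expert advice [16]. Exponential bets with a growing temperature and a decaying prefactor come from Orabona [15].

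**3. The Temperature (Unknown $D$).** Tuning by $\mathfrak D_t$ follows Zimmert and Seldin [21] and György and Joulani [7]. Up to scaling, $\lambda_t$ is the inverse step size of [7] with $1/\delta$ in place of $A$. It is deterministic, because the delays are oblivious.

## 4 Main Results and Analysis

### 4.1 Proof Sketch: One Potential for Both Goals

Following the look-ahead method of [7], we compare $w_t$ with the weights that use *all* estimates through round $t$:
$$
S_t=\sum_{s\le t}\hat r_s,\qquad
v_t(a)=\frac{e^{S_t(a)/\lambda_t}}{A\lambda_t^2},\qquad
V_t=\sum_a v_t(a),\qquad
\Phi_t=\lambda_tV_t .
$$
Set $\lambda_0=\Phi_0=0$ and $h_t=\lambda_t-\lambda_{t-1}>0$.

The winnings of the bets equal the learner's advantage over the baseline. In expectation, the potential $\Phi_t$ grows by at most these winnings plus a summable error. This gives
$$
\boxed{\ \mathcal R_T(x^c)+\mathbb E\,\Phi_T\le1.\ }
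\tag{3}
$$
Safety follows because $\Phi_T\ge0$. Robustness follows because $\mathcal R_T(x^c)\ge-T$, while $\Phi_T$ is exponential in the estimated regret against each arm.

### 4.2 Our Algorithmic Guarantee

> **Theorem 4.1 (Safety and Robustness).** *For every loss sequence, every delay sequence and every $T\ge2$, Anchored-Exp3 satisfies*
> $$\mathcal R_T\le18\sqrt{T/\delta+D}\;\ln T
> \qquad\text{and}\qquad
> \mathcal R_T(x^c)\le1 .$$

Both regularizers of [8] have $C_1C_2\ge1/(2\delta)\ge1$, so Theorem 4.1 gives (1) for both. Taking $D=0$ gives the non-delayed bound of [8, Corollary 4.1]. No other regularizer could yield a stronger statement:

**Corollary 4.1 (Arbitrary Regularizers).** *Let $C_1,C_2$ be any constants, independent of the losses and delays, for which some algorithm satisfies (1). Then Anchored-Exp3 satisfies (1) with the same $C_1,C_2$.*

### 4.3 Key Lemmas

**Lemma 4.1 (Anchoring).** *In every round,*
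$$
\langle w_t,r_t\rangle=\langle\ell_t,x^c-x_t\rangle
\qquad\text{and}\qquad
\sum_a\frac{w_t(a)}{x_t(a)}\le\frac{2W_t}{\delta}.
$$

*Remark.* The second bound holds however small or large $W_t$ is. This is why no cautious and aggressive regimes have to be distinguished.

**Lemma 4.2 (Growth of the Potential).** *In every round and for every realization,*
$$
\Phi_t-\Phi_{t-1}\le\langle v_t,\hat r_t\rangle-h_tV_t+\frac{e\,h_t}{\lambda_t^2}.
$$

*Remark.* The term $-h_tV_t$ is the gain from raising the temperature. The next lemma uses it to replace $v_t$ by the weights actually played.

**Lemma 4.3 (Cost of Missing Feedback).** *In every round,*
$$
\mathbb E\big[\langle v_t,\hat r_t\rangle-h_tV_t\big]\le\mathbb E\,\langle w_t,r_t\rangle .
$$

*Remark.* An earlier pending estimate is charged at its mean absolute value, which is at most $2$, rather than at its worst-case size. This keeps $\delta$ out of the delay term.

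### 4.4 Lower Bounds: The Price of Safety and the Price of the Slack

Theorem 4.1 does not depend on this subsection. The first statement is the lower bound of Müller et al. [14, Theorem 3.2], with explicit constants.

**Proposition 4.1 (Price of Safety).** *Fix $x^c$ and the delays, and let $\Lambda\ge1$ and $T\ge2(64\Lambda)^2$. If an algorithm has $\mathcal R_T(x^c)\le\Lambda$ on every loss sequence, then on some loss sequence*
$$
\mathcal R_T\ge\frac1{128}\min\Big\{\sqrt{T/\delta},\ \frac T{64\Lambda}\Big\}.
$$

**Combining time and delay.** Constant delays $d\le T/\log A$ force regret $\Omega(\sqrt{dT\log A})$ even without a safety requirement [3]. Both terms of Theorem 4.1 are therefore optimal up to logarithms.

In particular, $\sqrt{D/\delta}$ is not a lower bound for general $D$. This is consistent with the formal result behind [8, Theorem 4.2], which obtains that rate for $d_t\equiv1$, where $D=T$.

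**Proposition 4.2 (Price of the Slack).** *Let $A=\lceil2\sqrt T\rceil$, let $x^c$ be uniform, and let $d_t=1$ and $\ell_t=(0,1,\dots,1)$ for all $t$. Then Prudent-Banker with negative entropy, as printed in Algorithm 1 or 2 of [8], has $\mathcal R_T\ge T/4-O(\log T)$. On this instance the first bound in (1) is $\widetilde O(T^{3/4})$.*

**Takeaway.** Inequality (3) answers $(\star)$. Up to logarithms, safety replaces $A$ by $1/\delta$ in the usual rate $\sqrt{AT+D}$ and leaves the delay term unchanged.

## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
2. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
3. N. Cesa-Bianchi, C. Gentile, Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
4. N. Cesa-Bianchi, G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
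5. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
6. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
7. A. György, P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. *ICML*, 2021. arXiv:2010.06022.
8. T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.
9. T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Learning safely without knowing the world: COMPASS-Hedge. arXiv:2603.22348, 2026.
10. T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm: Baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245, 2026.
11. J. Huang, Y. Dai, L. Huang. Banker online mirror descent: A universal approach for delayed online bandit learning. *ICML*, 2023.
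12. M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
13. T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
14. A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. *ICML*, 2025. arXiv:2502.11673.
15. F. Orabona. Dimension-free exponentiated gradient. *NeurIPS*, 2013.
16. F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
17. H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.
18. A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
19. M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
20. D. van der Hoeven, A. Cutkosky, H. Luo. Comparator-adaptive convex bandits. *NeurIPS*, 2020.
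21. J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## Appendix A Related Work

### A.1 Comparator Adaptivity in Full Information

Constant regret against one benchmark is known to be compatible with $\widetilde O(\sqrt T)$ regret against all experts [6, 12, 18]. Parameter-free learning obtains such bounds by showing that a bettor's winnings dominate a potential [19, 15, 16], and (3) is an inequality of that kind. The identity in Lemma 4.1 is an instance of Blackwell's condition [2, 4]. Qiu et al. [17] give parameter-free bounds under delay when full gradients are observed.

### A.2 Safe Bandit Learning

Constant regret against a single arm forces linear worst-case regret [13], which motivates Assumption 2.1. Under that assumption and without delays, Müller et al. [14] obtain baseline regret $1$ and worst-case regret $\widetilde O(\sqrt T/\delta)$. Their paper and [8] are the closest to ours.

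The authors of [8] also study baseline safety under full information [9] and for combinatorial semi-bandits [10]. Comparator-adaptive linear bandits [20] have nearly constant regret against the origin. The loss of the origin is known to be zero, whereas the loss of our baseline is unknown.

### A.3 Online Learning with Delayed Feedback

Without safety, the minimax rate is $\sqrt{AT}+\sqrt{D\log A}$ [3, 21]. We take the look-ahead comparison and the conditional independence of pending actions from György and Joulani [7]. Their drift term is of order $(A+\mathfrak d_t)/\lambda_t$ per round. Ours is of order $W_t(1/\delta+\mathfrak d_t)/\lambda_t$, and the factor $W_t$ lets us cancel it instead of summing it.

## Appendix B Deferred Proofs

### B.1 Proof of Lemma 4.1 (Anchoring)

*Intuition. The learner has no regret against itself, so the bets win exactly what the learner gains over the baseline.*

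We have $x^c+w_t=(1+W_t)x_t$ and $\langle x_t,r_t\rangle=0$. Hence $\langle w_t,r_t\rangle=-\langle x^c,r_t\rangle=\langle\ell_t,x^c-x_t\rangle$.

Next, $Q=\sum_a\frac{w_t(a)}{x^c(a)+w_t(a)}$ satisfies both $Q\le W_t/\delta$ and $Q\le A\le1/\delta$. Therefore $\sum_a w_t(a)/x_t(a)=Q+W_tQ\le2W_t/\delta$. $\square$

### B.2 Proof of Lemma 4.2 (Growth of the Potential)

*Intuition. The exponential lies above its tangent.*

Fix an arm $a$, and write $y_t=S_t(a)/\lambda_t$ and $y_0=0$, so that $\lambda_ty_t-\lambda_{t-1}y_{t-1}=\hat r_t(a)$. Apply $e^u\ge e^{y_t}(1+u-y_t)$, first at $u=y_{t-1}$ and then at $u=1$:
$$
\lambda_te^{y_t}-\lambda_{t-1}e^{y_{t-1}}
\ \le\ e^{y_t}\hat r_t(a)+h_te^{y_t}(1-y_t)
\ \le\ e^{y_t}\hat r_t(a)+h_t(e-e^{y_t}).
$$
Divide by $A\lambda_t^2$ and sum over $a$. The right side becomes the claimed bound. The left side becomes $\Phi_t-(\lambda_{t-1}/\lambda_t)^2\Phi_{t-1}$, which is at least $\Phi_t-\Phi_{t-1}$. $\square$

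### B.3 Proof of Lemma 4.3 (Cost of Missing Feedback)

*Intuition. Pending actions have not yet influenced any decision, and there are too few of them to move the weights much on average.*

**Step 1: Pending actions are conditionally independent.** Let $\mathcal H_t=\sigma(U_s:s+d_s<t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. These $\sigma$-fields increase with $t$. The vectors $w_t$ and $x_t$ are functions of the pairs $(x_s,U_s)$ with $s+d_s<t$, so by induction they are $\mathcal H_t$-measurable.

The seeds $(U_s)_{s\in P_t}$ are independent of each other and of $\mathcal H_t$. Given $\mathcal H_t$, the actions $(A_s)_{s\in P_t}$ are thus independent with laws $x_s$, and (2) holds under $\mathbb E_t$ for each $s\in P_t$.

**Step 2: Few rounds are pending.** Let $s_1<\dots<s_n$ be the elements of $P_t$. Since $s_1,\dots,s_i\in P_{s_i}$,
$$
\frac{n^2}2\le\sum_{i=1}^n|P_{s_i}|\le t+\mathfrak D_t\le\frac{\lambda_t^2}{36},
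$$
so $n\le\lambda_t/4$. Now $v_t(a)=w_t(a)e^{z_a}$, where $z_a=\lambda_t^{-1}\sum_{s\in P_t}\hat r_s(a)$. From $\hat r_s(a)\le1$ we get $z_a\le\frac14$, and from (2) we get $\mathbb E_tz_a\ge-\frac14$. The inequality $e^z\ge1+z$ then gives
$$
\mathbb E_tV_t\ge\tfrac34W_t. \tag{4}
$$

**Step 3: The drift is proportional to $W_t$.** For all $z\le1$ we have $|e^z-1|\le2|z|$. By Step 1 and (2),
$$
\mathbb E_t\big[(v_t(a)-w_t(a))\,\hat r_t(a)\big]
\le\frac{2w_t(a)}{\lambda_t}\sum_{s\in P_t}\mathbb E_t\big|\hat r_s(a)\,\hat r_t(a)\big|
\le\frac{2w_t(a)}{\lambda_t}\Big(\frac1{x_t(a)}+4\mathfrak d_t\Big).
$$
Also, $h_t\ge(\lambda_t^2-\lambda_{t-1}^2)/(2\lambda_t)=18(1/\delta+\mathfrak d_t)/\lambda_t$. Summing over $a$ and using Lemma 4.1 and (4),
$$
\mathbb E_t\langle v_t-w_t,\hat r_t\rangle
\le\frac{8(1/\delta+\mathfrak d_t)}{\lambda_t}\,W_t
\le\tfrac49\,h_tW_t
\le h_t\,\mathbb E_tV_t .
$$
Since $\mathbb E_t\langle w_t,\hat r_t\rangle=\langle w_t,r_t\rangle$, taking expectations proves the lemma. $\square$

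### B.4 Proof of Theorem 4.1 (Safety and Robustness)

*Intuition. Telescope once, then bound each term of (3) using the other.*

The three lemmas give
$$
\mathbb E[\Phi_t-\Phi_{t-1}]\le\mathbb E\langle\ell_t,x^c-x_t\rangle+\frac{e\,h_t}{\lambda_t^2}.
$$
Since $\lambda_1\ge6$,
$$
\sum_{t=1}^T\frac{h_t}{\lambda_t^2}
\le\frac1{\lambda_1}+\sum_{t=2}^T\Big(\frac1{\lambda_{t-1}}-\frac1{\lambda_t}\Big)
\le\frac2{\lambda_1}\le\frac13 .
$$
Summing over $t$ proves (3).

**Part 1: Safety.** Since $\Phi_T\ge0$, inequality (3) gives $\mathcal R_T(x^c)\le1$.

**Part 2: Robustness.** Since $\mathcal R_T(x^c)\ge-T$, inequality (3) gives $\mathbb E\,\Phi_T\le T+1$. Let $a$ be a best arm, so that $\mathbb E\,S_T(a)=\mathcal R_T$. By Jensen's inequality,
$$
e^{\mathcal R_T/\lambda_T}\le\mathbb E\,e^{S_T(a)/\lambda_T}\le A\lambda_T\,\mathbb E\,\Phi_T\le A\lambda_T(T+1).
$$
If $\lambda_T\le T$, then $36AT\le\lambda_T^2\le T^2$, so the right side is at most $T^3$. If $\lambda_T>T$, then $\mathcal R_T\le T<\lambda_T$. In both cases,
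$$
\mathcal R_T\le3\lambda_T\ln T\le18\sqrt{T/\delta+D}\,\ln T .\qquad\square
$$

## Appendix C Lower Bounds and Other Regularizers

### C.1 Proof of Proposition 4.1 (Price of Safety)

*Intuition. This is the two-environment argument of [14]. A safe learner samples the rarest arm too seldom to learn the sign of its gap.*

Assume $x^c(1)=\delta$. Put $m=\max\{\delta T,(64\Lambda)^2\}\le T/2$ and $\gamma=1/(16\sqrt m)$. Under $\mathbb P_\pm$, arm 1 has independent Bernoulli$(\frac12\pm\gamma)$ losses, and every other arm has loss $\frac12$. Let $N$ be the number of pulls of arm 1.

Safety gives $\gamma(\mathbb E_+N-\delta T)\le\Lambda$, so $\mathbb E_+N\le m+16\Lambda\sqrt m\le5m/4$.

A delayed algorithm can be run under immediate feedback by withholding observations. The chain rule [5, Lemma 15.1] therefore shows that the relative entropy between the two laws of the transcript is
$$
\mathbb E_+N\cdot\mathrm{kl}\big(\tfrac12+\gamma,\tfrac12-\gamma\big)\le16\gamma^2\,\mathbb E_+N\le\tfrac5{64}.
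$$
By Pinsker's inequality, their total variation distance is at most $\frac14$. Hence $\mathbb E_-N\le5m/4+T/4\le7T/8$.

Under $\mathbb P_-$, the expected regret against arm 1 is thus at least $\gamma T/8=T/(128\sqrt m)$. Some realization of the losses attains this bound. $\square$

### C.2 Proof of Corollary 4.1 (Arbitrary Regularizers)

*Intuition. The lower bound prevents $C_1C_2$ from being small.*

Let $K=\min\{1/\delta,T\}\ge1$. As (1) is asymptotic, we may assume that $T$ exceeds a fixed constant. Apply Proposition 4.1 to the given algorithm with $D=0$ and $\Lambda=O(1)$. It yields $\sqrt{KT}=\widetilde O(\sqrt{C_1C_2T})$, so $K=\widetilde O(C_1C_2)$.

For Anchored-Exp3, Theorem 4.1 and the trivial bound $\mathcal R_T\le T$ give
$$
\mathcal R_T\le18\sqrt{KT+D}\,\ln T=\widetilde O\big(\sqrt{C_1C_2}\,(\sqrt T+\sqrt D)\big),
$$
together with $\mathcal R_T(x^c)\le1$. $\square$

### C.3 Proof of Proposition 4.2 (Price of the Slack)

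*Intuition. Every stage ends before its statistic can reach the threshold.*

Here $\delta=1/A$, $D=T$ and $C_1C_2=A\ln A$, so (1) reads $\mathcal R_T=\widetilde O(T^{3/4})$. We use three features shared by both listings of Prudent-Banker.

- It plays $x_t=\alpha\hat x_t+(1-\alpha)x^c$ with $\hat x_t\in\Delta_A$. Each stage begins with $\alpha=1/\widehat R$, where $\widehat R\ge3\sqrt{C_1C_2T}\ge2$.
- Each stage has a delay budget $\widehat D\ge1$. The stage ends once its accumulated delay, checked in every round, exceeds $\widehat D$. The budget then at least doubles.
- The weight $\alpha$ increases only when a statistic exceeds $2\widehat R+(\sqrt{8\widehat D+1}-1)/\delta$. This statistic is at most $\sum_u\ell_u(A_u)\,x^c(A_u)/x_u(A_u)$, summed over the rounds of the current phase whose feedback has arrived.

While $\alpha\le\frac12$, each summand is at most $2$. Since every delay is $1$, there are at most $\min\{\widehat D+1,T\}\le\sqrt{2\widehat DT}$ summands. The statistic is therefore less than $4\sqrt{\widehat DT}$.

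On the other hand, $\sqrt{8\widehat D+1}-1\ge2\sqrt{\widehat D}$ for $\widehat D\ge1$, so the threshold exceeds $2A\sqrt{\widehat D}\ge4\sqrt{\widehat DT}$.

The test never fires, and $\alpha\le\frac12$ throughout. Apart from the $O(\log T)$ rounds in which a stage ends, every round has regret at least $(1-\alpha)(1-1/A)\ge\frac14$ against arm 1. $\square$
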